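# From Total Ignorance to Decision Rules – A Classification of the Additive XEU Rules That Respect Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

The XEU rule of Fargier and Pomeret-Coquot [2024] extends an attitude towards total ignorance, described by an aggregator $\mathbf f$, to arbitrary capacities. We determine all the aggregators for which this extension respects statewise dominance. We work in the additive real-valued instance of XEU, with a best and a worst utility, one aggregator for all finite state spaces, and constant acts valued at their utility. Dominance for lower probabilities then implies dominance for all capacities, and it holds exactly when $\mathbf f$ is generated by a random monotone curve that covers the unit square uniformly. Six axioms on preferences, with capacities taken as given, characterize the same rules. On the utility scale $[0,1]$, these rules obey a dichotomy. Those of Hurwicz type need linearly many values of the capacity and extend by refinement to all capacities on an infinite state space. Each of the others needs exponentially many values for exact evaluation in the worst case, and diverges under refinement for some capacity.

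## 1 INTRODUCTION

Chu and Halpern [2004] showed that many rules for decision under uncertainty are instances of one algebraic expected utility. Fargier and Pomeret-Coquot [2024] extended this approach to non-decomposable capacities. Their rule, XEU, describes the knowledge of the decision maker (DM) by a mass function, and her behavior under total ignorance by an aggregator $\mathbf f$. The Choquet integral, the pignistic rule and Jaffray's rule differ only in $\mathbf f$. The authors suggest other aggregators, such as medians and ordered weighted averages (OWAs). They call for an axiomatics deriving the rule from behavior under ignorance, for an extension to the infinite case, and for a complexity analysis.

All three questions depend on knowing which aggregators give a rational rule. Outside the class of belief functions, masses can be negative. A sensible attitude towards ignorance may then lead the DM to prefer a dominated act.

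This paper gives the complete list for the additive real-valued instance of XEU, when the utility scale has two endpoints and an idempotent aggregator is used on state spaces of every finite size. The rules that respect dominance correspond to the ways of covering the unit square uniformly by monotone curves. The Choquet integral covers it by vertical segments, and the pignistic rule by single points. This description yields an axiomatization, exact tests for OWAs and generalized means, and a dichotomy that governs both query complexity and the infinite case.

Section 2 recalls the framework and earlier work. Section 3 states the classification and the axiomatization, and Section 4 draws their consequences. Proofs are gathered in the Appendix.

## 2 BACKGROUND AND MOTIVATIONS

### 2.1 CAPACITIES AND THE XEU RULE

State spaces are finite and nonempty unless stated otherwise.

**Definition 1** (Capacity, lower probability). *A capacity on $\Omega$ is a monotone function $\mu:2^\Omega\to[0,1]$ with $\mu(\emptyset)=0$ and $\mu(\Omega)=1$. It is a lower probability iff it is the lower envelope of a nonempty set of probability measures.*

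The mass function (Möbius transform) $m$ of $\mu$ is defined by $\mu(A)=\sum_{B\subseteq A}m(B)$. Belief functions are the capacities with $m\ge0$. The multilinear extension of $\mu$ [Owen, 1972] is

$$\bar\mu(q)=\sum_{B}m(B)\prod_{\omega\in B}q_\omega,\qquad q\in[0,1]^\Omega.$$

It is the expected capacity of a random event that contains each $\omega$ independently with probability $q_\omega$.

The utility scale is any set $U$ with $\{0,1\}\subseteq U\subseteq[0,1]$. An act $\chi$ and a utility function $u$ give a *profile* $v=u\circ\chi:\Omega\to U$. We write $v(B)$ for the multiset of values of $v$ on $B$, and $x^{(n)}$ for $n$ copies of $x$. Commas denote unions of multisets.

**Definition 2** (Additive XEU). *An aggregator is a real function $\mathbf f$ on the nonempty finite multisets of $U$ that is idempotent: $\mathbf f(x^{(n)})=x$. Its rule is*

$$\mathrm{XEU}_\mu(v)=\sum_{\emptyset\ne B\subseteq\Omega}m(B)\,\mathbf f(v(B)).\tag{1}$$

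This is the instance $\boxplus=\oplus=+$, $\otimes=\times$ of [Fargier and Pomeret-Coquot, 2024]. That paper requires idempotence for singletons only. Requiring it for all $n$ says that a constant act is worth its utility.

Total ignorance on $B$ is the capacity $\mu_B$ with unit mass on $B$. It gives $v$ the value $\mathbf f(v(B))$.

### 2.2 THE PROBLEM OF DOMINANCE

**Definition 3** (Admissibility). *An aggregator respects dominance for $\mu$ iff $v\le v'$ implies $\mathrm{XEU}_\mu(v)\le\mathrm{XEU}_\mu(v')$. It is admissible iff it does so for every lower probability on every finite state space.*

Every nondecreasing aggregator respects dominance for belief functions. Admissibility is more demanding.

**Example 1** (The median). *There are five states, and the DM knows only that none has probability above $1/2$. The lower probability has mass $1/2$ on each set of four states and mass $-3/2$ on $\Omega$. Let $\mathbf f$ be the median. A profile with values $x_1\le\dots\le x_5$ is worth*

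$$\tfrac34x_2-\tfrac12x_3+\tfrac34x_4.$$

*A bet on two states is worth $3/4$. If a third winning state is added, its value falls to $1/4$.*

The closest earlier work is that of Kolesárová [2002], who asked which operators can replace the minimum in the Möbius form of the Choquet integral. She settled the binary case and treated ternary copulas and weighted means. Kolesárová et al. [2012] gave a criterion by inequalities for a fixed number of states, and Casajus [2021] characterized the Choquet integral among homogeneous extensions that are linear in the capacity. These last two works require the bet on $A$ to be worth $\mu(A)$, which excludes the attitudes of Laplace and Hurwicz.

In game theory, Dubey et al. [1981] represented semivalues by measures on $[0,1]$. Their setting corresponds to rules that are linear in the profile. We borrow from this literature the use of marginal contributions [Weber, 1988] and of moment representations. Here no form is assumed for the dependence on the profile.

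## 3 CLASSIFYING THE ADMISSIBLE RULES

### 3.1 TRACKS AND SWEEPS

Our building blocks are monotone curves in the unit square. The horizontal axis carries utilities and the vertical axis probabilities.

**Definition 4** (Track). *A track is a triple $\gamma=(a,b,G)$, where $a,b\in[0,1]$ and $G$ is the distribution function of a probability measure on $[0,1]$. Its curve is*

$$\varphi(x)=a+(b-a)G(x).$$

*Its random point is $(Z,H)$, where $\sigma$ is uniform on $(0,1)$ and*

$$Z=\min\{z:G(z)\ge\sigma\},\qquad H=a+(b-a)\sigma.$$

The random point lies on the graph of $\varphi$, with jumps filled in, at a uniform height between $a$ and $b$. The set of tracks is a compact metrizable space when $G$ carries the weak topology.

**Definition 5** (Sweep). *A sweep is a Borel probability measure $P$ on tracks such that the random point of a $P$-random track is uniform on $[0,1]^2$. It is reduced iff, almost surely, $a=b$ implies that $G$ is the distribution function of a point mass.*

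To a track and a multiset $X$ of size $n$ we associate

$$\mathbf f_\gamma(X)=\begin{cases}\dfrac{\prod_{x\in X}\varphi(x)-a^n}{b-a}&\text{if }a\ne b,\\[2ex] a^{n-1}\sum_{x\in X}G(x)&\text{if }a=b,\end{cases}\tag{2}$$

with $0^0=1$. We set $\mathbf f_P(X)=\mathbb E_P[\mathbf f_\gamma(X)]$.

**Example 2** (Sweeps by vertical segments). *Choose a random pair $(a,b)$ for which $H$ is uniform. Let $G$ jump from $0$ to $1$ at an independent uniform point. This is a sweep. Table 1 lists some instances.*

| Law of $(a,b)$ | $\mathbf f_P$ | Rule |
|---|---|---|
| $(0,1)$ | $\min$ | Choquet |
| $(1,0)$ | $\max$ | optimistic Choquet |
| $(0,1)$ with probability $\alpha$, otherwise $(1,0)$ | $\alpha\min+(1-\alpha)\max$ | Jaffray, constant index |
| $a=b$, uniform | mean | pignistic |

Table 1: Classical rules as sweeps.

### 3.2 THE REPRESENTATION THEOREM

**Theorem 1.** *For an aggregator $\mathbf f$ on $U$, the following are equivalent:*

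1. *$\mathbf f$ is admissible;*
2. *$\mathbf f$ respects dominance for every capacity on every finite state space;*
3. *$\mathbf f$ is the restriction to $U$ of $\mathbf f_P$ for some sweep $P$.*

*In that case*

$$\mathrm{XEU}_\mu(v)=\mathbb E_P\left[\frac{\bar\mu(\varphi\circ v)-\bar\mu(a\mathbf 1)}{b-a}\right],\tag{3}$$

*where the quotient is read as $\sum_\omega G(v(\omega))\,\partial_\omega\bar\mu(a\mathbf 1)$ when $a=b$.*

*For $U=[0,1]$, the map $P\mapsto\mathbf f_P$ is a bijection from reduced sweeps onto admissible aggregators.*

Equation (3) describes a procedure. The DM draws a track and selects each state independently, with a probability that depends on its utility. She then compares the capacity of the selected event with what the worst act would give. Increasing tracks reward confidence in good states, and decreasing tracks penalize confidence in bad ones. Uniform coverage of the square is exactly the condition under which constant acts receive their utility.

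The proof has three main steps. First, dominance for lower probabilities forces the effect of improving one state to be a nonnegative combination of its marginal contributions. Second, the coefficients are moments of a random function of the utility level. Third, improvements in two states can be made in either order, and this forces the random function to be monotone.

### 3.3 AN AXIOMATIZATION

The form (1) need not be assumed. Let $\mathbb X$ be any set of outcomes. A *prospect* is a pair $(\mu,\chi)$, where $\mu$ is a lower probability on some finite $\Omega$ and $\chi:\Omega\to\mathbb X$. An outcome is identified with a one-state prospect. Consider a preference $\succeq$ on all prospects.

- **A1 (Ordering).** $\succeq$ is complete and transitive. There are outcomes $x^\top\succ x^\bot$ with $x^\top\succeq x\succeq x^\bot$ for all $x\in\mathbb X$.
- **A2 (Labels and impossible states).** If $\iota:\Omega\to\Omega'$ is injective and $\mu'(A)=\mu(\iota^{-1}(A))$, then $(\mu',\chi)\sim(\mu,\chi\circ\iota)$.
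- **A3 (Independence).** If $(\mu,\chi)\succ(\mu',\chi)$ and $0<t<1$, then $(t\mu+(1-t)\nu,\chi)\succ(t\mu'+(1-t)\nu,\chi)$ for every $\nu$.
- **A4 (Continuity).** If $(\mu,\chi)\succ(\nu,\chi)\succ(\mu',\chi)$, then there are $s,t\in(0,1)$ with $(s\mu+(1-s)\mu',\chi)\succ(\nu,\chi)\succ(t\mu+(1-t)\mu',\chi)$.
- **A5 (Constant acts).** If $\chi$ is constantly $x$, then $(\mu,\chi)\sim x$.
- **A6 (Dominance).** If $\chi(\omega)\succeq\chi'(\omega)$ for all $\omega$, then $(\mu,\chi)\succeq(\mu,\chi')$.

**Theorem 2.** *A preference satisfies A1–A6 iff it is represented by (3), with $v=u\circ\chi$, for some sweep $P$ and some $u:\mathbb X\to[0,1]$ attaining $0$ and $1$. The function $u$ is unique, and so is $\mathbf f_P$ on $u(\mathbb X)$. If $u$ is onto $[0,1]$, exactly one reduced sweep represents the preference. The same holds if prospects may involve arbitrary capacities.*

The derivation of (1) from mixture axioms follows Jaffray's [1989] argument for belief functions. It shows that the values of situations of total ignorance determine the whole rule. Theorem 1 identifies which such values can occur.

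## 4 CONSEQUENCES FOR PARTICULAR DECISION RULES

In this section $U=[0,1]$.

### 4.1 ORDERED AVERAGES AND GENERALIZED MEANS

An OWA aggregator [Yager, 1988] has the form $\mathbf f(X)=\sum_kw^n_kx_k$, where $x_1\le\dots\le x_n$ are the elements of $X$ and each $w^n$ is a probability vector.

**Theorem 3.** *An OWA aggregator is admissible iff*

$$w^n_k=\mathbb E[a^{k-1}b^{n-k}]\qquad(1\le k\le n)$$

*for a random pair $(a,b)\in[0,1]^2$ such that $a+(b-a)\sigma$ is uniform when $\sigma$ is uniform and independent of $(a,b)$.*

**Corollary 1.** *Admissible weights satisfy $(w^n_k)^2\le w^n_{k-1}w^n_{k+1}$ for $1<k<n$. In particular, a largest weight always falls on the worst or the best outcome. The maximum-entropy OWA with a fixed degree of optimism is admissible only for the degrees $0$, $1/2$ and $1$.*

The last aggregator underlies the generalized OWA criterion for belief functions (see [Denœux, 2019]). Apart from its three classical cases, it cannot be used in (1) for all lower probabilities.

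Two other families are generated by an increasing bijection $h$ of $[0,1]$:

$$\mathbf f^{\rm qa}_h(X)=h\Big(\frac1n\sum_jh^{-1}(x_j)\Big),\qquad \mathbf f^{\rm rd}_h(X)=\int_0^1h\Big(\frac{|\{j:x_j\ge z\}|}n\Big)dz.$$

The first is a quasi-arithmetic mean, of the kind that Eichberger and Pasichnichenko [2021] apply to focal sets of outcomes. The second is a rank-dependent mean. The same test decides both.

**Theorem 4.** *Each of $\mathbf f^{\rm qa}_h$ and $\mathbf f^{\rm rd}_h$ is admissible iff there is a finite positive measure $\rho$ on $[0,1]$ such that*

$$h(y)=\int_0^y\!\int\frac{\rho(d\theta)}{(1-\theta)(1-t)+\theta t}\,dt\qquad(0\le y\le1).\tag{4}$$

**Corollary 2.** *The power mean of exponent $p>0$ is admissible iff $p\ge1$. The exponential mean is admissible for every $\beta\ne0$, so the rule*

$$\sum_{B\ne\emptyset}m(B)\,\frac1\beta\log\Big(\frac1{|B|}\sum_{\omega\in B}e^{\beta v(\omega)}\Big)$$

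*respects dominance for every capacity.*

These rules are smooth in the profile. They connect the Choquet integral ($\beta\to-\infty$), the pignistic rule ($\beta\to0$) and the optimistic Choquet integral ($\beta\to+\infty$).

### 4.2 UNIFORMITY, COMPLEXITY AND THE INFINITE CASE

**Definition 6** (Hurwicz type). *An aggregator is of Hurwicz type iff, for some measurable $\alpha:[0,1]\to[0,1]$,*

$$\mathbf f(X)=\int_0^{\min X}\alpha(z)\,dz+\int_0^{\max X}(1-\alpha(z))\,dz.$$

Summing against the masses gives

$$\mathrm{XEU}_\mu(v)=\int_0^1\Big[\alpha(z)\,\mu(v\ge z)+(1-\alpha(z))\big(1-\mu(v<z)\big)\Big]dz.\tag{5}$$

This is a level-dependent Choquet integral [Greco et al., 2011]. It is meaningful on any state space.

We compare three properties of a rule.

- *Restricted uniformity* [Fargier and Pomeret-Coquot, 2024] says here that two profiles have the same value under $\mu$ whenever they induce the same capacity on $U$.
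- *Stability under refinement* adapts Kannai's [1966] approach to infinite games. Take any capacity on $2^{\mathbb N}$ and any profile with finitely many values. Take any refining sequence of finite partitions that separates points and on whose cells the profile is constant. Each partition defines a finite problem, with cells as states. The rule is stable iff the resulting values always converge.
- *Query complexity* counts the values $\mu(A)$ that a deterministic algorithm, knowing $\mathbf f$ and $v$, must read in the worst case to obtain $\mathrm{XEU}_\mu(v)$ exactly.

**Theorem 5.** *For an admissible aggregator on $[0,1]$, the following are equivalent:*

- *(a) it is of Hurwicz type;*
- *(b) $\mathbf f(x,x,y)=\mathbf f(x,y,y)$ for all $x,y$;*
- *(c) its rule satisfies restricted uniformity;*
- *(d) its rule is stable under refinement;*
- *(e) for every $n$, every profile on $n$ states can be evaluated with at most $2(n-1)$ queries.*

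*If these conditions hold, the limit in (d) is (5). If they fail, then for every $n\ge2$ some profile on $n$ states requires at least $2^{n-1}-1$ queries, even when $\mu$ is known to be a lower probability.*

It is classical that invariance under duplication of states makes only the extreme outcomes relevant [Arrow and Hurwicz, 1972]. Here a condition on three states suffices, and the two extremes must also enter additively.

The remaining admissible rules can still be approximated, and they extend to smooth capacities on infinite spaces.

**Proposition 1.** *Suppose that tracks can be sampled from a sweep $P$ and evaluated. For any capacity on $n$ states, the value (3) can be estimated within $\varepsilon\in(0,1)$, with probability at least $3/4$, using $O(n/\varepsilon^2)$ queries.*

**Proposition 2.** *Let $\lambda=(\lambda_1,\dots,\lambda_r)$ be probability measures on a measurable space. Let $\mu=g\circ\lambda$, where $g$ is nondecreasing and $C^1$ on $[0,1]^r$, with $g(\mathbf 0)=0$ and $g(\mathbf 1)=1$. Consider finite measurable partitions on whose cells $C$ a given profile $v$ is constant, with $\max_{l,C}\lambda_l(C)\to0$. For every sweep $P$, the values of the finite problems converge to*

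$$\mathbb E_P\left[\frac{g(\int\varphi\circ v\,d\lambda)-g(a\mathbf 1)}{b-a}\right],$$

*where the quotient is read as $\nabla g(a\mathbf 1)\cdot\int G\circ v\,d\lambda$ when $a=b$.*

For the pignistic sweep, this is the diagonal formula of Aumann and Shapley [1974].

## 5 CONCLUSION

In the additive XEU model, the attitude towards ignorance cannot be chosen freely once the rule must handle all finite lower probabilities. The admissible attitudes are exactly those given by sweeps. They include a smooth family joining the Choquet and pignistic rules, and they exclude the median. Among them, restricted uniformity, linear query complexity and stability under refinement coincide.

Our axioms take the capacity as part of the decision problem. Deriving it from preferences over acts alone, in the manner of Savage, is a separate task. The classification also does not cover ordinal instances of XEU, or rules required to respect dominance only for supermodular capacities.

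## A PROOFS FOR SECTION 3 (CLASSIFYING THE ADMISSIBLE RULES)

We use three classical results.

**(F1)** [Shapley, 1971]. Let $w\ge0$ be supermodular on the subsets of a finite set $J$, with $w(\emptyset)=0$. For each $T\subseteq J$ there is a measure $q\ge w$ with $q(J)=w(J)$ and $q(T)=w(T)$.

**(F2)** [Hildebrandt and Schoenberg, 1933]. Let $F$ be finite, and let $\Delta$ be a real function on the finite multisets of $F$, including the empty one. Suppose that $\sum_{R\subseteq K}(-1)^{|R|}\Delta(S,s_R)\ge0$ for every multiset $S$ and finite family $(s_j)_{j\in K}$ in $F$, where $s_R$ is the subfamily indexed by $R$. Then
$$\Delta(S)=\int\prod_{z\in S}\phi(z)\,\nu(d\phi)$$
for a finite positive measure $\nu$ on $[0,1]^F$. Moreover, by the Stone–Weierstrass theorem, a finite signed measure on $[0,1]^F$ is determined by its moments.

**(F3)** [Fishburn, 1970, Chapter 8]. A complete and transitive relation on a convex set that satisfies independence and continuity, as in A3 and A4, has an affine real representation.

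For $x<y$ in $U$ and a finite, possibly empty, family $s=(s_j)_{j\in J}$ in $U$, put

$$\Delta_{xy}(s)=\mathbf f(s,y)-\mathbf f(s,x),\qquad p^s_{xy}(T)=\sum_{T\subseteq R\subseteq J}(-1)^{|R\setminus T|}\Delta_{xy}(s_R).$$

By Möbius inversion, $p^s_{xy}$ is the only function satisfying $\Delta_{xy}(s_R)=\sum_{T\supseteq R}p^s_{xy}(T)$ for all $R\subseteq J$. Hence, if $s'$ extends $s$ to $J'\supseteq J$,

$$p^s_{xy}(T)=\sum_{T'\subseteq J':\,T'\cap J=T}p^{s'}_{xy}(T').\tag{6}$$

**Lemma 1.** *For $\Omega=J\cup\{i\}$ with $i\notin J$, and any set function $\mu$ with $\mu(\emptyset)=0$,*

$$\mathrm{XEU}_\mu(s,y)-\mathrm{XEU}_\mu(s,x)=\sum_{T\subseteq J}p^s_{xy}(T)\big(\mu(T\cup\{i\})-\mu(T)\big).\tag{7}$$

*Suppose that each $\Delta_{xy}$ is a mixture, under a finite positive measure, of functions $S\mapsto\prod_{z\in S}\phi(z)$ with $0\le\phi\le1$. Then $\mathbf f$ respects dominance for all capacities.*

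*Proof.* The left side of (7) is

$$\sum_{R\subseteq J}m(R\cup\{i\})\Delta_{xy}(s_R)=\sum_{T\subseteq J}p^s_{xy}(T)\sum_{R\subseteq T}m(R\cup\{i\}),$$

which equals the right side. Under the mixture hypothesis, $p^s_{xy}(T)$ is the same mixture of the nonnegative numbers $\prod_{j\in T}\phi(s_j)\prod_{j\in J\setminus T}(1-\phi(s_j))$. Dominance follows by improving one state at a time. $\square$

**Lemma 2.** *Let $\mathbf f$ be admissible. Then $\Delta_{xy}(s)\ge0$, and for every family $\mathcal F$ of nonempty subsets of $J$,*

$$\sum_{T\in\mathcal F}p^s_{xy}(T)\ge-\Delta_{xy}(s).$$

*Proof.* The case $J=\emptyset$ is immediate, so let $n=|J|\ge1$. Let $d$ be the indicator of $\mathcal F\cup\{J\}$. Put $w_0(T)=|T|^2$ and $w_1=w_0+d$. Both are supermodular, because the mixed second differences of $w_0$ equal $2$ and those of $d$ are at least $-2$.

Define $w(T)=w_0(T)$ and $w(T\cup\{i\})=w_1(T)$ for $T\subseteq J$. Fix $T$, and take measures $q_0,q_1$ on $J$ given by (F1) for $w_0,w_1$. Extend $q_0$ by mass $1$ at $i$, and $q_1$ by mass $0$ at $i$. Both extensions dominate $w$ and have total mass $n^2+1$. The first agrees with $w$ at $T$, and the second at $T\cup\{i\}$.

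Thus $w/(n^2+1)$ is a lower probability, and (7) gives $\sum_{T\in\mathcal F\cup\{J\}}p^s_{xy}(T)\ge0$. Since $p^s_{xy}(J)=\Delta_{xy}(s)$, the choice $\mathcal F=\emptyset$ proves the first claim. The second then follows. $\square$

**Lemma 3.** *If $\mathbf f$ is admissible, then $p^s_{xy}(T)\ge0$ for all $x<y$, $s$ and $T$.*

*Proof.* By Lemma 2, $\mathbf f$ is nondecreasing. By idempotence it takes values in $[0,1]$.

*Case $T\ne\emptyset$.* For every $M\ge1$,

$$\sum_{k=0}^{M-1}\Delta_{xy}(s,y^{(k)},x^{(M-1-k)})=\mathbf f(s,y^{(M)})-\mathbf f(s,x^{(M)})\le1.$$

So some extension $s'$ of $s$ has $\Delta_{xy}(s')\le1/M$. All the sets $T'$ in (6) are nonempty, and Lemma 2 applied to $s'$ gives $p^s_{xy}(T)\ge-1/M$. Let $M\to\infty$.

*Case $T=\emptyset$.* On $n$ states, let $\tau_k(A)=1$ if $|A|\ge k$, and $\tau_k(A)=0$ otherwise. The function $\mathbf g(v)=\mathrm{XEU}_{\tau_1}(v)$ is symmetric and idempotent. By (7),

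$$D_{xy}(s):=p^s_{xy}(\emptyset)=\mathbf g(s,y)-\mathbf g(s,x).$$

By (6) and the first case, $D_{xy}(s)$ does not increase when $s$ is extended. Hence $D_{xy}(s)\le y-x\le1$, and telescoping gives

$$M\,D_{xy}(s)\ge\mathbf g(s,y^{(M)})-\mathbf g(s,x^{(M)}).\tag{8}$$

For $2\le k\le n$, only nonempty sets $T$ contribute to (7) when $\mu=\tau_k$. So $\mathrm{XEU}_{\tau_k}$ is nondecreasing, and its values lie in $[0,1]$. Since $\sum_{k=1}^n\tau_k(A)=|A|$, linearity gives $\sum_k\mathrm{XEU}_{\tau_k}(v)=\sum_\omega v(\omega)$. Therefore $|\mathbf g(v)|\le n$ on $n$ states.

We now use (8) twice. The bound just obtained gives $D_{xy}(s)\ge-2(|J|+M)/M$ for all $M$, hence $D_{xy}(s)\ge-2$. So changing one entry of any multiset changes $\mathbf g$ by at most $2$. By idempotence, $|\mathbf g(s,z^{(M)})-z|\le2|J|$ for every $z\in U$. Now (8) gives $D_{xy}(s)\ge-4|J|/M$ for all $M$, hence $D_{xy}(s)\ge0$. $\square$

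**Lemma 4.** *For every probability measure $P$ on tracks,*

$$\mathbf f_P(S,y)-\mathbf f_P(S,x)=\mathbb E\Big[(G(y)-G(x))\prod_{z\in S}\varphi(z)\Big],\tag{9}$$

$$\mathbf f_P(x^{(n)})=\mathbb E\big[nH^{n-1}\mathbf 1_{Z\le x}\big].\tag{10}$$

*In particular, $P$ is a sweep iff $\mathbf f_P$ is idempotent on $[0,1]$.*

*Proof.* Equation (9) follows directly from both cases of (2). Both cases also give
$$\mathbf f_\gamma(x^{(n)})=\int_0^{G(x)}n(a+(b-a)\sigma)^{n-1}d\sigma.$$
Since $Z\le x$ iff $\sigma\le G(x)$, this is (10). By uniqueness of moments, (10) equals $x$ for all $n$ iff the law of $H$ restricted to $\{Z\le x\}$ is $x$ times Lebesgue measure. This holds for all $x$ iff $(Z,H)$ is uniform. $\square$

**Lemma 5.** *If $U$ is finite and $\mathbf f$ is admissible, then $\mathbf f=\mathbf f_P$ on $U$ for some sweep $P$.*

*Proof.* Write $U=\{0=x_0<\dots<x_r=1\}$ and $\Delta_k=\Delta_{x_{k-1}x_k}$. Lemma 3 is the hypothesis of (F2), so $\Delta_k$ is the moment function of a positive measure $\nu_k$ on $[0,1]^U$. Its mass is $x_k-x_{k-1}$. Hence $\nu=\sum_k\nu_k$ is a probability measure. Choose densities $g_k=d\nu_k/d\nu\ge0$ with $\sum_kg_k=1$.

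Expanding both sides in terms of $\mathbf f$ shows that

$$\Delta_k(S,x_l)-\Delta_k(S,x_{l-1})=\Delta_l(S,x_k)-\Delta_l(S,x_{k-1})$$

for all $S,k,l$. Put $\delta_k=\phi(x_k)-\phi(x_{k-1})$. The signed measures $\delta_lg_k\nu$ and $\delta_kg_l\nu$ then have the same moments, so $\delta_lg_k=\delta_kg_l$ almost everywhere. Put $a=\phi(0)$ and $b=\phi(1)$. Summing over $l$ gives $(b-a)g_k=\delta_k$, and therefore

$$\phi(x_k)=a+(b-a)(g_1+\dots+g_k)\qquad\nu\text{-almost everywhere}.$$

Draw $\phi$ from $\nu$, and draw each $Z_k$ uniformly from $(x_{k-1},x_k)$, all independently. Let $G(z)=\sum_kg_k\mathbf 1_{Z_k\le z}$, and let $P$ be the law of $(a,b,G)$. Almost surely $\varphi=\phi$ on $U$ and $G(x_k)-G(x_{k-1})=g_k$. By (9), $\mathbf f_P$ and $\mathbf f$ have the same increments on $U$. Both vanish at every $0^{(n)}$, so they agree on $U$.

It remains to check that $P$ is a sweep. Let $K$ be the least $k$ with $g_1+\dots+g_k\ge\sigma$. Then $Z=Z_K$, and $Z\le x_k$ iff $K\le k$. By (10) and idempotence on $U$, the law of $H$ restricted to $\{K\le k\}$ is $x_k$ times Lebesgue measure. Thus $H$ is uniform and independent of $K$, and $\Pr(K=k)=x_k-x_{k-1}$. The variables $Z_k$ are independent of $(K,H)$. Hence $(Z_K,H)$ is uniform on the square. $\square$

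**Proof of Theorem 1.** The implication $3\Rightarrow2$ follows from (9) and Lemma 1, and $2\Rightarrow1$ is immediate.

*$1\Rightarrow3$.* Let $\mathcal K$ be the set of laws on tracks for which $Z$ is uniform. It is defined by the equations $\mathbb E\int\psi\,dG=\int_0^1\psi(z)\,dz$ for continuous $\psi$. So it is weakly closed, hence compact.

Under any $P\in\mathcal K$, a fixed point of $[0,1]$ is almost surely not an atom of $G$. Expression (2) is a polynomial in $a$, $b$ and the values $G(x)$ for $x\in X$. It is therefore bounded, and continuous at $P$-almost every track. By the portmanteau theorem, $P\mapsto\mathbf f_P(X)$ is continuous on $\mathcal K$. By Lemma 4, the sweeps form a closed subset of $\mathcal K$.

For finite $U'$ with $\{0,1\}\subseteq U'\subseteq U$, the sweeps that represent $\mathbf f$ on $U'$ form a closed set. By Lemma 5 these sets have the finite intersection property. A sweep in their intersection represents $\mathbf f$ on $U$.

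*Formula (3).* Multiply (2), taken at $X=v(B)$, by $m(B)$. Sum over $B$ and take expectations.

*Bijection.* Every sweep gives an admissible aggregator, by Lemma 4 and $3\Rightarrow1$. On the event $\{a=b\}$, replace $G$ by the distribution function of the point mass at a point drawn from $G$. This preserves the law of $(Z,H)$. It also preserves $\mathbf f_P$, because (2) is linear in $G$ when $a=b$. So every admissible aggregator comes from a reduced sweep.

Under a sweep, $G(0)=0$ almost surely, and (9) gives

$$\Delta_{01}(S)=\mathbb E\prod_{z\in S}\varphi(z),\qquad \varphi(0)=a,\quad\varphi(1)=b.\tag{11}$$

Thus $\mathbf f$ determines the joint law of the values of $\varphi$ at rational points. On $\{a\ne b\}$ these values determine the track, so the restriction of $P$ to $\{a\ne b\}$ is determined. Its contribution to the law of $(Z,H)$ is then known, and the contribution of $\{a=b\}$ is the rest of the uniform measure. Finally, on $\{a=b\}$ a track of a reduced sweep is determined by its point $(Z,H)$. Hence the reduced sweep is unique. $\square$

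**Proof of Theorem 2.** A preference represented by (3) satisfies A1–A5 because of the form (1) and idempotence. It satisfies A6 by Theorem 1.

Conversely, assume the axioms. Let $L_t$ be the two-state lottery that gives $x^\top$ with probability $t$ and $x^\bot$ otherwise. By A2, A5 and A6, every prospect lies between $L_0$ and $L_1$.

Given finitely many pairs $(\Omega,\chi)$, form their disjoint union and add two states with outcomes $x^\top$ and $x^\bot$. By A2, all prospects on these pairs, and all $L_t$, are indifferent to prospects on the union with one common act. By (F3), the latter have an affine representation. Normalize it so that $L_t$ has value $t$.

It follows that each prospect is indifferent to exactly one $L_t$. Write $W(\mu,\chi)=t$. The function $W$ agrees with each of these normalized representations, so it represents $\succeq$ and is affine in $\mu$.

Put $u(x)=W(x)$ and $U=u(\mathbb X)$. By A2 and A6, $W(\mu_B,\chi)$ depends only on the multiset $u(\chi(B))$. Call this value $\mathbf f(u(\chi(B)))$. By A5, $\mathbf f$ is idempotent. Now

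$$\mu+\sum_{m(B)<0}|m(B)|\,\mu_B=\sum_{m(B)>0}m(B)\,\mu_B.$$

Both sides have the same total weight. Dividing by it gives two equal convex combinations, and affinity yields $W(\mu,\chi)=\mathrm{XEU}_\mu(u\circ\chi)$. By A6, $\mathbf f$ is admissible, so Theorem 1 provides $P$.

Any representation of the stated form gives $L_t$ the value $t$, and hence equals $W$. This determines $u$, and $\mathbf f_P$ on $U$. When $U=[0,1]$, Theorem 1 gives uniqueness of the reduced sweep. The argument is unchanged for arbitrary capacities. $\square$

## B PROOFS FOR SECTION 4 (CONSEQUENCES FOR PARTICULAR DECISION RULES)

**Proof of Theorem 3.** If the OWA is admissible, (11) gives

$$w^n_k=\Delta_{01}(0^{(k-1)},1^{(n-k)})=\mathbb E[a^{k-1}b^{n-k}],$$

and $H$ is uniform under the sweep.

Conversely, form the sweep of Example 2. Starting from $0^{(n)}$, raise one entry to $x_n$, another to $x_{n-1}$, and so on. By (9), the step that creates $x_k$ adds
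$$\mathbb E[\mathbf 1_{0<Z\le x_k}\,a^{k-1}b^{n-k}]=x_kw^n_k.$$
So $\mathbf f_P$ is the given OWA. $\square$

**Proof of Corollary 1.** The inequality is Cauchy–Schwarz. It implies $2w^n_k\le w^n_{k-1}+w^n_{k+1}$, so the maximum is attained at an endpoint.

The degree of optimism is $\sum_k\frac{k-1}{n-1}w^n_k$. When it lies in $(0,1)$, entropy maximization gives positive geometric weights. Let $w^3$ be proportional to $(1,c,c^2)$. Admissibility gives
$$\mathbb E(a-cb)^2=w^3_3-2cw^3_2+c^2w^3_1=0.$$
Thus $a=cb$ almost surely, and $w^2$ is proportional to $(1,c)$. Equality of the two degrees of optimism reads

$$\frac c{1+c}=\frac{c/2+c^2}{1+c+c^2}.$$

This forces $c=1$, that is, degree $1/2$. $\square$

**Proof of Theorem 4.** Write $\ell_\theta(t)=(1-\theta)(1-t)+\theta t$.

*(if)* For a nondecreasing $\psi:[0,1]\to[0,1]$, let $F_\psi(X)=h(\frac1n\sum_j\psi(x_j))$. Since $\ell_\theta$ is affine, (4) gives

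$$\begin{aligned}F_\psi(S,y)-F_\psi(S,x)&=\int_{\psi(x)}^{\psi(y)}\!\int\frac{\rho(d\theta)}{\ell_\theta(t)+\sum_{z\in S}\ell_\theta(\psi(z))}\,dt\\&=\int_{\psi(x)}^{\psi(y)}\!\int\!\int_0^\infty e^{-r\ell_\theta(t)}\prod_{z\in S}e^{-r\ell_\theta(\psi(z))}\,dr\,\rho(d\theta)\,dt.\end{aligned}$$

This is a mixture as in Lemma 1, of total mass at most $1$. Now $\mathbf f^{\rm qa}_h=F_{h^{-1}}$, and $\mathbf f^{\rm rd}_h$ is the average over $z$ of $F_\psi$ with $\psi=\mathbf 1_{[z,1]}$. Both are therefore admissible.

*(only if)* Both aggregators take the value $h(j/n)$ on $j$ ones and $n-j$ zeros. If either is admissible, (11) gives

$$\mathbb E[a^kb^j]=h\Big(\frac{j+1}n\Big)-h\Big(\frac jn\Big),\qquad n=j+k+1.\tag{12}$$

Split this increment into $M$ increments with denominator $Mn$, and apply (12) to each. With $c_M(a,b)=\sum_{l=0}^{M-1}a^{M-1-l}b^l$, we obtain

$$\mathbb E[F(a,b)]=\mathbb E[F(a^M,b^M)\,c_M(a,b)]\tag{13}$$

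for every monomial $F$. By uniqueness of moments, (13) holds for every Borel $F\ge0$.

For $a,b>0$ put $\kappa(a,b)=\log(b/a)/(b-a)$, with $\kappa(a,a)=1/a$. Then $\kappa(a^M,b^M)\,c_M(a,b)=M\kappa(a,b)$. Define a measure on $[0,\infty)^2$ by

$$Q(A)=\mathbb E\big[\kappa(a,b)\,;\ ab>0,\ (-\log a,-\log b)\in A\big].$$

It is finite on bounded sets, and (13) gives $Q(A)=M\,Q(A/M)$. In particular, $Q$ has no atom at the origin.

Write the other points as $r(1-\theta,\theta)$ with $r>0$, and put $\rho(B)=Q(r\le1,\theta\in B)$. The scaling identity gives $Q(r\le R,\theta\in B)=R\rho(B)$ for all rational $R>0$. Hence $Q=dr\,\rho(d\theta)$.

Let $j,k\ge1$. The monomial $a^kb^j$ vanishes when $ab=0$. Otherwise, direct integration gives

$$a^kb^j=\kappa(a,b)\int_{j/n}^{(j+1)/n}n\,(a^{1-t}b^t)^n\,dt,\qquad a^{1-t}b^t=e^{-r\ell_\theta(t)}.$$

Taking expectations and integrating in $r$ turns (12) into

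$$h\Big(\frac{j+1}n\Big)-h\Big(\frac jn\Big)=\int_{j/n}^{(j+1)/n}\!\int\frac{\rho(d\theta)}{\ell_\theta(t)}\,dt.$$

Summing gives the same identity between any two rationals of $(0,1)$. Continuity of $h$ and monotone convergence give (4). $\square$

**Proof of Corollary 2.** The power mean has $h(t)=t^{1/p}$. Since $\ell_\theta\le1$, (4) bounds $h'$ away from zero, which excludes $p<1$. The case $p=1$ is the mean. For $p>1$, $h'(t)$ is a positive multiple of
$$\int_0^\infty \frac{s^{1/p-1}}{t+s}\,ds.$$
This has the required form, because $t+s=(1+2s)\ell_\theta(t)$ for $\theta=(1+s)/(1+2s)$.

The exponential mean has $h(t)=\beta^{-1}\log(1+(e^\beta-1)t)$. It satisfies (4) with $\rho$ concentrated at $e^\beta/(1+e^\beta)$. $\square$

**Proof of Theorem 5.** Let $P$ be a sweep representing $\mathbf f$. Consider the condition

$$(\ast)\qquad\text{for every }z\in[0,1],\quad\varphi(z)\in\{0,1\}\text{ almost surely}.$$

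*$(\ast)\Rightarrow$(a).* We have $a,b\in\{0,1\}$ almost surely. The event $a=b$ is null, because $H$ has no atoms. Thus $G$ takes only the values $0$ and $1$ at rational points, and so it is a single jump at $Z$. By (2), $\mathbf f_\gamma(X)$ equals $\mathbf 1_{Z\le\min X}$ when $(a,b)=(0,1)$, and $\mathbf 1_{Z\le\max X}$ when $(a,b)=(1,0)$. Take $\alpha(z)=\Pr(a=0\mid Z=z)$.

*(a)$\Rightarrow$(c), (d), (e).* Formula (5) depends only on the capacity induced on $U$, and it is unchanged by refinement. It involves at most $2(n-1)$ events other than $\emptyset$ and $\Omega$.

*(c)$\Rightarrow$(b).* Under total ignorance on three states, the profiles $(x,x,y)$ and $(x,y,y)$ induce the same capacity on $U$.

*(b)$\Rightarrow(\ast)$.* By (9), for all $x<y$,

$$\mathbb E[(G(y)-G(x))\varphi(x)\varphi(y)]=0.$$

The pair $(x,y)=(0,1)$ gives $ab=0$ almost surely, so $a+b\le1$. Since $\mathbb E[a+b]=2\,\mathbb E[H]=1$, we get $\{a,b\}=\{0,1\}$ almost surely. For $0<z<1$, the pair $(0,z)$ gives $G(z)(1-G(z))=0$ almost surely on $\{a=1\}$. The pair $(z,1)$ gives the same on $\{b=1\}$.

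It remains to show that the failure of $(\ast)$ implies the query lower bound and the failure of (d). Choose $z$ such that $q=\varphi(z)$ satisfies $\Pr(0<q<1)>0$. Let $v^0$ and $v^1$ equal $z$ on $J$, and equal $0$ and $1$ respectively at one further state $i$. By (7) and (11),

$$\mathrm{XEU}_\mu(v^1)-\mathrm{XEU}_\mu(v^0)=\sum_{T\subseteq J}\mathbb E\big[q^{|T|}(1-q)^{|J\setminus T|}\big]\big(\mu(T\cup\{i\})-\mu(T)\big).\tag{14}$$

*Queries.* Every expectation in (14) is positive. So each of the $2^n-2$ variables $\mu(A)$ with $A\ne\emptyset,\Omega$ has a nonzero coefficient in $\mathrm{XEU}_\mu(v^0)$ or in $\mathrm{XEU}_\mu(v^1)$. One of these two affine functions has at least $2^{n-1}-1$ nonzero coefficients.

Run the algorithm for that profile on $\mu(A)=|A|^2/n^2$. Suppose it omits an event with a nonzero coefficient. A small change of $\mu$ at that event changes the value but none of the answers to the queries. The changed capacity is still supermodular, hence a lower probability by (F1). So the algorithm is not exact. This proves the lower bound, which contradicts (e) for $n\ge4$.

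*Refinement.* Let $i=0\in\mathbb N$. At level $k$, partition the positive integers into residue classes modulo $n_k$, and keep $\{0\}$ as a further cell. Here $n_0=1$ and $n_{k+1}=M_kn_k$, with integers $M_k\ge2$ chosen below. These partitions separate points.

We define capacities $d_k$ on the unions of level-$k$ residue classes, starting from the trivial capacity $d_0$.

- For even $k$, $d_{k+1}(A)$ is the $d_k$-capacity of the union of the level-$k$ classes contained in $A$.
- For odd $k$, it is the $d_k$-capacity of the union of the level-$k$ classes that meet $A$.

Each $d_{k+1}$ extends $d_k$. Let $d(A)$ be the supremum of $d_k(C)$ over all $k$ and all unions $C\subseteq A$ of level-$k$ classes. Then $d$ is a capacity on all sets of positive integers, and it extends every $d_k$. Put $\mu(A)=d(A\setminus\{0\})$ if $0\in A$, and $\mu(A)=0$ otherwise.

Let $e_k(t)=\bar d_k(t\mathbf 1)$. This function is continuous, with $e_k(0)=0$ and $e_k(1)=1$, and

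$$e_{k+1}(t)=\begin{cases}e_k(t^{M_k})&k\text{ even},\\ e_k(1-(1-t)^{M_k})&k\text{ odd}.\end{cases}$$

Let $\eta_k=1/(k+2)$. For even $k$, choose $M_k$ so large that $e_{k+1}\le\eta_k$ on $[0,1-\eta_k]$. For odd $k$, choose it so large that $e_{k+1}\ge1-\eta_k$ on $[\eta_k,1]$.

At level $k$, the difference (14) equals $\mathbb E[e_k(q)]$. By dominated convergence it tends to $\Pr(q=1)$ along odd levels, and to $\Pr(q>0)$ along even levels. These limits differ, so the values of $v^0$ or those of $v^1$ do not converge. $\square$

**Proof of Proposition 1.** By the fundamental theorem of calculus, (3) can be written

$$\mathrm{XEU}_\mu(v)=\mathbb E\sum_\omega G(v(\omega))\,\partial_\omega\bar\mu(q),\qquad q=a\mathbf 1+\sigma(b-a)\,G\circ v.\tag{15}$$

Here $\partial_\omega\bar\mu(q)$ is the expectation of $\mu(R\cup\{\omega\})-\mu(R)$, where $R$ contains each $\omega'\ne\omega$ independently with probability $q_{\omega'}$.

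Draw a track, then $\sigma$, a uniform state $\omega$, and $R$. The variable
$$Y=n\,G(v(\omega))\big(\mu(R\cup\{\omega\})-\mu(R)\big)$$
costs two queries and lies in $[0,n]$. Its mean is $\mathrm{XEU}_\mu(v)\le1$, so its variance is at most $n$. By Chebyshev's inequality, the average of $\lceil4n/\varepsilon^2\rceil$ independent copies has the required accuracy. $\square$

**Proof of Proposition 2.** Let $\delta=\max_{l,C}\lambda_l(C)$. In the finite problem, $\partial_C\bar\mu(q)$ is the expectation of $g(\lambda(R)+\lambda(C))-g(\lambda(R))$, where $R$ is a random union of the other cells.

Each coordinate of $\lambda(R)$ has variance at most $\delta$, and its mean is within $\delta$ of the corresponding coordinate of $\int q\,d\lambda$. Chebyshev's inequality and uniform continuity of $\nabla g$ give

$$\partial_C\bar\mu(q)=\lambda(C)\cdot\Big(\nabla g\Big(\int q\,d\lambda\Big)+o(1)\Big)$$

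as $\delta\to0$, uniformly in $C$ and $q$. Put $y=\int G\circ v\,d\lambda$. Since $\sum_C\lambda(C)=\mathbf 1$, expression (15) converges to

$$\mathbb E_P\int_0^1\nabla g\big(a\mathbf 1+\sigma(b-a)y\big)\cdot y\,d\sigma.$$

Integrating in $\sigma$ gives the stated limit. $\square$
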